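\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title[Robust optimization with nonsmooth rewards]{Out-of-sample mean and variance of distributionally robust optimization with nonsmooth rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gotoh, Kim and Lim expanded the out-of-sample mean and variance of a $\phi$-divergence robust decision in the robustness parameter $\delta$ and the sample size $n$, for strictly concave, twice differentiable rewards. We prove such an expansion for bounded concave rewards with arbitrary kinks, in any dimension, requiring smoothness only of population moments. Under a Cram\'er condition the remainder is $o(n^{-2})$ when $\delta$ is of order $1/n$. This determines when robustness beats the sample average approximation at order $n^{-2}$, and by how much. Without the Cram\'er condition we prove a coarser expansion and show that its remainders are sharp. In particular, in the classical newsvendor problem robustness can raise the expected reward by order $n^{-3/2}$.
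\end{abstract}

\maketitle

\section{Introduction}

The sample average approximation (SAA) selects a decision by maximizing the average reward over $n$ observations. Distributionally robust optimization (DRO) lets an adversary reweight the observations first, to an extent governed by a parameter $\delta\ge0$. To choose $\delta$, one needs to know how it changes the mean $\mu_n(\delta)$ and variance $v_n(\delta)$ of the reward earned on a new observation. The main theorem of Gotoh, Kim and Lim \cite[Theorem 5.3]{GKL} gives
\begin{equation}\label{eq:old}
\mu_n(\delta)-\mu_n(0)\approx\frac{\rho\delta}{2n}+\frac{\alpha^2\delta^2}{2}\beta^\top H^{-1}\beta,
\qquad
v_n(\delta)-v_n(0)\approx2\alpha\delta\,\beta^\top H^{-1}\beta+\frac{\theta\delta}{2n},
\end{equation}
where $\alpha>0$ and $H$ is negative definite. The variance therefore falls much faster than the mean changes.

That theorem requires every realization of the reward to be strictly concave and twice differentiable. This excludes two-stage linear programs and inventory problems, including the one used to illustrate it. Moreover, its derivation \cite[Proposition 5.2]{GKL} carries an error $o(1/n)$, while the largest gain in \eqref{eq:old} is of order $n^{-2}$. The purpose of this paper is to treat nonsmooth rewards, with errors small enough to see that gain.

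\subsection*{Summary of contributions}
\begin{enumerate}
\item {\bf An expansion for nonsmooth rewards.} Under a Cram\'er condition, we prove a corrected form of \eqref{eq:old} with no assumption on the differentiability, strict concavity or piecewise structure of the reward (Theorem \ref{thm:main}(a)). The error in the mean is $O(n^{-5/2})$ when $\delta=O(1/n)$.

\item {\bf The exact gain over SAA.} The coefficient of $\delta/(2n)$ is an explicit function $\bar\rho$ of population moments. It determines the largest gain in expected reward at order $n^{-2}$ (Corollary \ref{cor:gain}). It differs from $\rho$ by a bias term, which can change its sign.

\item {\bf Lattice problems behave differently.} Without the Cram\'er condition, we obtain errors $O(\delta/n+n^{-3/2})$ for the mean and $O(1/n)$ for the variance (Theorem \ref{thm:main}(b)). Neither can be improved. In a newsvendor problem with odd $n$, robustness has no effect for $\delta<2/n$ and beats SAA by order $n^{-3/2}$ at $\delta=8/n$.
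\end{enumerate}

Our assumptions do not contain those of \cite{GKL}. In exchange for dropping differentiability, we require a bounded reward, a nonsingular covariance matrix, and more smoothness of $\phi$ and of the population moments.

\subsection*{Other related literature}
The closest works are \cite{GKL} and its sequel \cite{GKL2}, which adds optimistic models and finds gains of order $n^{-2}$ for smooth rewards. Quadratic objectives are studied in \cite{AP}. Lam \cite{Lam} and Lam and Wang \cite{LW} show that first-order gains over SAA require side information. The framework of \cite{LW} admits Lipschitz losses, but it describes the DRO solution only up to $o_P(\delta+n^{-1/2})$, which does not determine the terms studied here.

Higher-order expansions and the $1/n$ bias of smooth M-estimators are classical \cite{BG,RSU}. To our recollection the journal version of \cite{GKL2} also accounts for this bias, and we claim no priority for the correction to $\rho$ in the smooth case. For nonsmooth convex criteria, asymptotic normality is treated in \cite{HP} and rates of normal approximation in \cite{BBG,Por}. The $1/n$ bias of quantile regression is obtained in \cite{FGW}. Our problem requires the $1/n$ term for a general concave reward, together with control of the increments of the remainder in $\delta$.

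The proof borrows three ideas. The first is to represent the law of an estimator through the Jacobian of its estimating equation \cite{JW,Sko}. The second is smoothing by a band-limited kernel \cite{Ess}. The third is the divergence structure of Jacobian minors \cite{Ball}. The additional ingredient is a Monge--Amp\`ere estimate (Lemma \ref{lem:mixed}), which keeps the Jacobian expansion under control when the reward has kinks.

\subsection*{Notation}
``Smooth'' means infinitely differentiable. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on $n$ or $\delta$. We write $\V$ for a variance or covariance matrix.

\subsection*{Outline of the paper}
Section \ref{sec:model} states the model. Section \ref{sec:stat} expands expectations of functions of the robust solution, and Section \ref{sec:oos} deduces the main result. Section \ref{sec:ex} treats two inventory problems. The longer proofs are in the appendices.

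\section{Robust empirical optimization}\label{sec:model}

Let $\mathcal X\subset\R^d$ be compact and convex, let $f(x,Y)$ be the reward, and let $Y,Y_1,Y_2,\dots$ be i.i.d. For $\delta>0$ put
\[
\mathcal R_n(x)=\min\Big\{\sum_{i=1}^nq_if(x,Y_i)+\frac1{n\delta}\sum_{i=1}^n\phi(nq_i)\ :\ q_i\ge0,\ \sum_{i=1}^n q_i=1\Big\}.
\]
For $\delta=0$, let $\mathcal R_n$ be the sample average $F_n(x)=n^{-1}\sum_if(x,Y_i)$. Let $x_n(\delta)$ be any measurable maximizer of $\mathcal R_n$ over $\mathcal X$. Write
\[
F(x)=\E f(x,Y),\qquad v(x)=\V[f(x,Y)],
\]
and let $\nabla f$ denote a measurable choice of supergradient in $x$.

\begin{assumption}\label{as:phi}
The function $\phi$ is closed and convex, equals $+\infty$ on $(-\infty,0)$, and satisfies $\phi\ge\phi(1)=0$. It is smooth near $1$, with $\phi''(1)>0$.
\end{assumption}

\begin{assumption}\label{as:f}
The reward satisfies the following conditions.
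\begin{itemize}
\item $f$ is bounded, measurable in $Y$, and concave and continuous in $x$.
\item $F$ has a maximizer $x^\star(0)$ with an open neighborhood $\mathcal N\subset\mathcal X$ such that
\[
(x,a)\mapsto\E\,\Theta\big(\nabla f(x,Y),f(x,Y),a\big)
\]
is smooth on $\mathcal N\times\R^k$, for every $k$ and every smooth $\Theta$.
\item $H=\nabla^2F(x^\star(0))$ is negative definite, and $\V[(\nabla f,f)]$ is nonsingular at $x^\star(0)$.
\end{itemize}
\end{assumption}

A bounded concave function is locally Lipschitz, so $\nabla f$ is bounded near $x^\star(0)$. Also $\E\nabla f=\nabla F$ on $\mathcal N$, since $\E\nabla f$ is a supergradient of $F$.

The second condition allows arbitrary kinks. For example, let $Y=(\Xi,W)$ and
\[
f(x,Y)=a(W)^\top x+Q\big(\Xi-M(W)x,\,W\big),
\]
with $a$, $M$ and $\Xi$ bounded. Let $Q(\cdot,W)$ be any concave function that is bounded on bounded sets, uniformly in $W$. Suppose that $\Xi$ has a smooth conditional density given $W$, with each derivative bounded uniformly in $W$. Substituting $u=\Xi-M(W)x$ moves $x$ out of $Q$ and into the density, which verifies the condition. Two-stage linear programs with complete recourse have this form.

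\subsection*{The dual problem}
Put $\alpha=1/\phi''(1)$. The conjugate $\phi^*$ is convex and nondecreasing. Its derivative $w$ is smooth near $0$, with $w(0)=1$ and $w'(0)=\alpha$. For $z=(x,c)\in\R^m$, where $m=d+1$, define
\[
\ell(z,Y)=c+\frac1\delta\phi^*\big(-\delta(f+c)\big),\qquad
\psi(z,Y)=\Big(-w\big(-\delta(f+c)\big)\nabla f,\ \frac{1-w(-\delta(f+c))}{\alpha\delta}\Big).
\]
At $\delta=0$ we use the limits $\ell=-f$ and $\psi=(-\nabla f,f+c)$. For bounded $c$ and small $\delta$, $\psi$ is a smooth function of $(\nabla f,f+c,\delta)$. The function $\ell$ is convex in $z$ and has subgradient $\Delta\psi$, where $\Delta=\diag(I_d,\alpha\delta)$.

Let $L(z)=\sum_i\ell(z,Y_i)$ and $S(z)=\sum_i\psi(z,Y_i)$. Fenchel's inequality gives
\begin{equation}\label{eq:dual}
n\mathcal R_n(x)\ge-L(x,c),\qquad\text{with equality if }S_m(x,c)=0 .
\end{equation}
By the intermediate value theorem, the last equation has a solution with $|c|\le\sup|f|$.

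Let $\bar\psi=\E\psi$, $A=\partial_z\bar\psi$ and $\Sigma=\V[\psi]$. These are smooth in $(z,\delta)$. At $\delta=0$ the point $z^\star(0)=(x^\star(0),-F(x^\star(0)))$ is a zero of $\bar\psi$, and $A=\diag(-H,1)$ there. The implicit function theorem gives a smooth curve of zeros $z^\star(\delta)=(x^\star(\delta),c^\star(\delta))$. By convexity, $x^\star(\delta)$ solves the population robust problem.

Our sharper results need a Cram\'er condition.

\begin{assumption}\label{as:cramer}
For some $r>0$,
\[
\sup\big\{|\E e^{it^\top\psi(z,Y)}|\ :\ |t|\ge1,\ |z-z^\star(0)|\le r,\ 0\le\delta\le r\big\}<1 .
\]
\end{assumption}

It suffices that, for all $x$ near $x^\star(0)$, the law of $(\nabla f,f)$ dominates a fixed positive multiple of Lebesgue measure on a fixed ball. Indeed, $\psi$ is the image of $(\nabla f,f)$ under a map that is $C^1$-close to an isometry. Its law therefore has a uniform component of fixed weight on a ball of fixed radius.

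\section{Statistics of robust solutions: Second-order expansion}\label{sec:stat}

Let $\xi(\delta)$ be the upper left $d\times d$ block of $A^{-1}\Sigma A^{-\top}$ at $z^\star(\delta)$. Thus $\xi(0)=H^{-1}\V[\nabla f]H^{-1}$. Define
\[
T(x)=\tr\big(\nabla^2F(x)^{-1}\,\V[\nabla f(x,Y)]\big).
\]

\begin{theorem}\label{thm:stat}
Under Assumptions \ref{as:phi} and \ref{as:f}, there are $\delta_0>0$ and a smooth function $b:[0,\delta_0]\to\R^d$, with
\begin{equation}\label{eq:b0}
b(0)=\tfrac12H^{-1}\nabla T(x^\star(0)),
\end{equation}
for which the following holds. Let $h:\mathcal X\to\R$ be bounded, measurable, and smooth on $\mathcal N$. Put
\[
\mathcal L_\delta h=2b(\delta)^\top\nabla h(x^\star(\delta))+\tr\big(\xi(\delta)\nabla^2h(x^\star(\delta))\big),
\qquad
\gamma=|\nabla h(x^\star(0))|+\delta+n^{-1/2},
\]
and define $R_n(\delta)$ by
\[
\E h(x_n(\delta))=h(x^\star(\delta))+\frac{\mathcal L_\delta h}{2n}+R_n(\delta).
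\]
Then, for all $n$ and $0\le\delta\le\delta_0$:
\begin{enumerate}
\item[(a)] If Assumption \ref{as:cramer} holds,
\[
|R_n(\delta)|\le C\gamma n^{-3/2},\qquad|R_n(\delta)-R_n(0)|\le C\big(\gamma\delta/n+e^{-\kappa n}\big).
\]
\item[(b)] In all cases, $|R_n(\delta)|\le C\gamma/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix \ref{app:pert} proves the expansion for a problem whose objective has been perturbed by a small random linear term. Appendix \ref{app:remove} removes the perturbation. The estimates used in both are in Appendix \ref{app:prelim}.
\end{proof}

The second bound in (a) is the essential one. It shows that the remainders for DRO and SAA nearly cancel when $\delta\ll n^{-1/2}$.

\section{Out-of-sample performance: Robust optimization}\label{sec:oos}

Let $\mu_n(\delta)$ and $v_n(\delta)$ be the mean and variance of $f(x_n(\delta),Y_{n+1})$. Their population counterparts are $\mu^\star(\delta)=F(x^\star(\delta))$ and $v^\star(\delta)=v(x^\star(\delta))$. Evaluating at $x^\star(0)$, put
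\[
\beta=\Cov[\nabla f,f]=\tfrac12\nabla v,\qquad G=\nabla^2v,\qquad\dot x=\alpha H^{-1}\beta .
\]
Expanding $w$ shows that the first $d$ coordinates of $\bar\psi$ are
\begin{equation}\label{eq:psix}
\bar\psi_x=-\nabla F+\alpha\delta\big\{\tfrac12\nabla v+(F+c)\nabla F\big\}+O(\delta^2),
\end{equation}
and this expansion may be differentiated in $z$. Hence $x^\star(\delta)=x^\star(0)+\delta\dot x+O(\delta^2)$, and
\begin{equation}\label{eq:pop}
\begin{aligned}
\mu^\star(\delta)-\mu^\star(0)&=\tfrac12\alpha^2\delta^2\beta^\top H^{-1}\beta+O(\delta^3),\\
v^\star(\delta)-v^\star(0)&=2\alpha\delta\,\beta^\top H^{-1}\beta+O(\delta^2).
\end{aligned}
\end{equation}

\subsection{Expected reward}
Since $\mu_n(\delta)=\E F(x_n(\delta))$, the relevant coefficient is $\bar\rho=\frac{d}{d\delta}\mathcal L_\delta F|_{\delta=0}$. Write $H_\delta=\nabla^2F(x^\star(\delta))$. We have $\nabla F(x^\star(\delta))=\delta H\dot x+O(\delta^2)$, so \eqref{eq:b0} gives
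\begin{equation}\label{eq:rhos}
\bar\rho=\rho+\dot x^\top\nabla T,\qquad\text{where }\rho=\frac d{d\delta}\tr\big(\xi(\delta)H_\delta\big)\Big|_{\delta=0}.
\end{equation}
Here $\rho$ is the constant of \cite{GKL}.

At $z^\star(\delta)$, both $\nabla F$ and $F+c$ are $O(\delta)$. By \eqref{eq:psix} and the definition of $\psi$, up to errors $O(\delta^2)$,
\[
A_{xx}=-H_\delta+\tfrac12\alpha\delta G,\qquad A_{xc}=0,\qquad
\Sigma_{xx}=\V[\nabla f(x^\star(\delta),Y)]-2\alpha\delta\Cov[f,\nabla f\nabla f^\top].
\]
To the same accuracy, $\xi(\delta)=A_{xx}^{-1}\Sigma_{xx}A_{xx}^{-1}$ and
\[
\tr(\xi(\delta)H_\delta)=\tr\big(\Sigma_{xx}(H_\delta^{-1}+\alpha\delta H^{-1}GH^{-1})\big).
\]
Differentiating and using \eqref{eq:rhos}, we obtain
\begin{equation}\label{eq:rhobar}
\bar\rho=\alpha\Big\{2\beta^\top H^{-1}\nabla T+\tr(\xi(0)G)-2\Cov\big[f,\nabla f^\top H^{-1}\nabla f\big]\Big\},
\end{equation}
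with everything evaluated at $x^\star(0)$. No second derivative of $f$ appears.

\subsection{Variance of the reward}
Take $h=v+(F-\mu^\star(0))^2$, so that
\[
v_n(\delta)=\E h(x_n(\delta))-(\mu_n(\delta)-\mu^\star(0))^2 .
\]
The function $h-v$ vanishes to fourth order at $x^\star(0)$, so $\mathcal L_\delta h=\mathcal L_\delta v+O(\delta^2)$. Put $a_n(\delta)=\mu_n(\delta)-\mu^\star(\delta)$, which is $O(1/n)$ by Theorem \ref{thm:stat}(b). Using \eqref{eq:pop},
\begin{equation}\label{eq:var}
v_n(\delta)-v^\star(\delta)=\frac{\mathcal L_\delta v}{2n}+R_n(\delta)-a_n(\delta)^2+O(\delta^2/n),
\end{equation}
where $R_n$ is the remainder for this $h$. We set $\bar\theta=\frac d{d\delta}\mathcal L_\delta v|_{\delta=0}$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:phi} and \ref{as:f} hold. The following expansions are uniform in $n$ and $0\le\delta\le\delta_0$, and their population terms satisfy \eqref{eq:pop}.
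\begin{enumerate}
\item[(a)] If Assumption \ref{as:cramer} holds, then, with $\bar\rho$ given by \eqref{eq:rhobar},
\begin{align*}
\mu_n(\delta)-\mu_n(0)&=\mu^\star(\delta)-\mu^\star(0)+\frac{\bar\rho\,\delta}{2n}+O\Big(\frac{\delta^2}n+\frac\delta{n^{3/2}}+e^{-\kappa n}\Big),\\
v_n(\delta)-v_n(0)&=v^\star(\delta)-v^\star(0)+\frac{\bar\theta\,\delta}{2n}+O\Big(\frac{\delta^2}n+\min\Big\{\frac\delta n,\frac1{n^{3/2}}\Big\}+e^{-\kappa n}\Big).
\end{align*}
\item[(b)] In all cases,
\begin{align*}
\mu_n(\delta)-\mu_n(0)&=\mu^\star(\delta)-\mu^\star(0)+O\big(\delta/n+n^{-3/2}\big),\\
v_n(\delta)-v_n(0)&=v^\star(\delta)-v^\star(0)+O(1/n).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:stat} with $h=F$, for which $\gamma=\delta+n^{-1/2}$. Since $\mathcal L_\delta F-\mathcal L_0F=\bar\rho\delta+O(\delta^2)$, this proves both statements about the mean.

For the variance, subtract \eqref{eq:var} at $0$ from \eqref{eq:var} at $\delta$, and use $\gamma\le C$. Part (b) follows at once. In case (a), the two bounds of Theorem \ref{thm:stat}(a) give the minimum. Finally, the expansion of the mean gives $a_n(\delta)^2-a_n(0)^2=O(\delta/n^2+e^{-\kappa n})$, which is within the stated error.
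\end{proof}

\subsection{When DRO outperforms SAA}

\begin{corollary}\label{cor:gain}
Let Assumptions \ref{as:phi} and \ref{as:f} hold, and suppose that $\beta\ne0$. There is $\delta_1>0$ with the following properties.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:cramer},
\[
\lim_{n\to\infty}n^2\sup_{0\le\delta\le\delta_1}\big(\mu_n(\delta)-\mu_n(0)\big)=\frac{\max\{\bar\rho,0\}^2}{8\alpha^2|\beta^\top H^{-1}\beta|}.
\]
If $\bar\rho>0$, the choice $\delta=\bar\rho/(2n\alpha^2|\beta^\top H^{-1}\beta|)$ attains this limit. For large $n$ it has both a higher mean and a lower variance than SAA.
\item[(b)] In all cases, the supremum above is $O(n^{-3/2})$, and $v_n(\delta)\le v_n(0)-\kappa\delta$ for $C/n\le\delta\le\delta_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\delta=\lambda/n$. In case (a), $n^2(\mu_n(\delta)-\mu_n(0))$ converges to $\frac12\bar\rho\lambda-\frac12\alpha^2|\beta^\top H^{-1}\beta|\lambda^2$, uniformly for bounded $\lambda$. For small $\delta_1$ and large $n$ it is at most $C\lambda-\kappa\lambda^2+o(1)$ throughout $\delta\le\delta_1$. So only bounded $\lambda$ matter, and we maximize the quadratic. The other claims follow directly from Theorem \ref{thm:main} and \eqref{eq:pop}.
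\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: Inventory control with a random cost}
Let $\mathcal X=[0,1]$ and $f(x,Y)=\min\{x,\Xi\}-Wx$. The demand $\Xi$ is uniform on $[0,1]$. The unit cost $W$ is independent of $\Xi$ and uniform on an interval, with mean $1-p\in(0,1)$ and variance $\sigma^2>0$.

Moments are smooth in $x\in(0,1)$, as one sees by splitting the integral over $\Xi$ at $x$. On $\{\Xi<x\}$ the vector $(\nabla f,f)=(-W,\Xi-Wx)$ is uniform on a parallelogram. Thus Assumptions \ref{as:f} and \ref{as:cramer} hold, with $x^\star(0)=p$ and $H=-1$. Direct calculation gives
\[
T(x)=-x(1-x)-\sigma^2,\qquad v(x)=\frac{x^3}3-\frac{x^4}4+\sigma^2x^2,
\]
and $\Cov[f,(\nabla f)^2]=-\frac12p^2(1-p)(1-2p)$ at $x=p$. Therefore
\[
\bar\rho=\alpha\big\{p(2-3p)\big(p(1-p)+3\sigma^2\big)+2\sigma^4\big\}.
\]
For small $\sigma$, DRO gains order $n^{-2}$ if $p<2/3$, and has no gain of that order if $p>2/3$. By \eqref{eq:rhos}, $\rho\to\frac\alpha2p^2(1-p)(3-4p)$ as $\sigma\to0$. The uncorrected coefficient thus has the wrong sign when $2/3<p<3/4$ and $\sigma$ is small.

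\subsection{Example 2: Inventory control with a fixed cost}
Now let $f(x,Y)=\min\{x,Y\}-x/2$ on $[0,1]$, with $Y$ uniform on $[0,1]$, and let $\phi(u)=(u-1)^2/2$ for $u\ge0$. Assumptions \ref{as:phi} and \ref{as:f} hold, with $\beta=1/16$. Assumption \ref{as:cramer} fails because $\nabla f=\pm1/2$.

\begin{proposition}\label{prop:lattice}
For odd $n\ge3$, we have $x_n(\delta)=x_n(0)$ almost surely whenever $\delta<2/n$. As $n\to\infty$ through odd values,
\[
n^{3/2}\big(\mu_n(8/n)-\mu_n(0)\big)\longrightarrow\sqrt{\frac3{40\pi}} .
\]
\end{proposition}

\begin{proof}
Write $n=2k+1$ and $N(x)=\#\{i:Y_i\le x\}$. For $\delta\le1$, $\mathcal R_n$ equals the sample mean of the reward minus $\delta/2$ times its sample variance. The right derivative of $n\mathcal R_n$ is therefore
\[
k+\tfrac12-N(x)-n\delta\,\hat\beta(x),\qquad
\hat\beta(x)=\Big(1-\frac{N(x)}n\Big)\frac1n\sum_i(x-Y_i)_+\in\Big[0,\frac x4\Big].
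\]
If $n\delta<2$, its sign does not depend on $\delta$. This proves the first claim.

For $n\delta=8$ the maximizer is unique, because the derivative is strictly decreasing wherever $0<N(x)<n$. Since $F'(x)=\frac12-x$,
\[
\mu_n(8/n)-\mu_n(0)=\int_0^1\big(x-\tfrac12\big)\,\PP\big[N(x)\le k,\ 8\hat\beta(x)\ge k+\tfrac12-N(x)\big]\,dx .
\]
If $N(x)\le k-1$, the event forces $x\ge3/4$, and then $N(x)\le k$ has exponentially small probability.

Given $N(x)=k$, we have $\hat\beta(x)=k(k+1)n^{-2}x\bar U$, where $\bar U$ is the average of $k$ independent uniform variables on $[0,1]$. Moreover, $(n+1)\PP[N(x)=k]$ is the density of a $\mathrm{Beta}(k+1,k+2)$ variable $X$, which we take independent of $\bar U$. Up to an exponentially small error, the integral equals
\[
\frac1{n+1}\,\E\Big[\big(X-\tfrac12\big)\,\mathbf 1\Big\{X\bar U\ge\frac{n^2}{4(n^2-1)}\Big\}\Big].
\]
The vector $\sqrt n(X-\frac12,\bar U-\frac12)$ is bounded in $L^2$. It converges in law to a pair $(N_1,N_2)$ of independent centered normal variables with variances $1/4$ and $1/6$. The required limit is
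\[
\E\big[N_1\mathbf 1\{N_1+N_2\ge0\}\big]=\frac{1/4}{\sqrt{2\pi\cdot5/12}}=\sqrt{\frac3{40\pi}}.\qedhere
\]
\end{proof}

Since $v^\star(1/n)-v^\star(0)\sim-1/(128n)$, the first claim shows that the error $1/n$ in Theorem \ref{thm:main}(b) is sharp. The second shows that the error $n^{-3/2}$ is sharp, and Example 1 shows that $\delta/n$ is needed. In particular, no choice of constants makes Theorem \ref{thm:main}(a) true for Example 2.

\section{Conclusions}
The trade-off identified in \cite{GKL} survives arbitrary kinks in the reward. Its finer structure depends on the arithmetic of the supergradient. The gain over SAA is at most of order $n^{-2}$ under a Cram\'er condition when $\beta\neq0$, and it can be of order $n^{-3/2}$ in a lattice problem.

We have not treated unbounded rewards or optima on the boundary of $\mathcal X$. Also, our bounds separate the small term $\bar\theta\delta/(2n)$ from the error only when $n^{-1/2}\ll\delta\ll1$.

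\appendix

\section{Preliminary estimates}\label{app:prelim}

We may assume that $n$ is large, and we abbreviate $z^\star(\delta)$ to $z^\star$. Choose a small closed ball $B$ centered at $z^\star(0)$, then a small $\eta>0$, and then a small $\delta_0$. For $\delta\le\delta_0$ we can arrange that:
\begin{itemize}
\item $\bar\psi$ is a diffeomorphism on $2B$, with $|\bar\psi(z)-\bar\psi(z')|\ge\kappa|z-z'|$;
\item $\bar\psi(\frac12B)$ contains the ball of radius $3\eta$ about $0$;
\item $\Sigma\succeq\kappa I$ on $2B$, and Assumption \ref{as:cramer} applies there if it is in force.
\end{itemize}
A superscript $\eps$ on $f$, $\psi$, $\bar\psi$, $A$, $L$ or $S$ denotes convolution in $x$ with a smooth probability density supported in $\{|x|\le\eps\}$, where $0<\eps\le1/n$. Constants never depend on $\eps$. The function $L^\eps$ is smooth and convex, and $\nabla L^\eps=\Delta S^\eps$.

\begin{lemma}\label{lem:osc}
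For $z\in2B$ and $0<\varrho\le\operatorname{diam}B$, there is a random variable $\Omega(z,\varrho,Y)\le C$ with $\E\Omega\le C\varrho$ such that
\[
\varrho+|\nabla f(x',Y)-\nabla f(x,Y)|+|\psi(z',Y)-\psi(z,Y)|\le\Omega
\]
whenever $|z'-z|\le\varrho$. Any supergradient may be used at $x'$.
\end{lemma}

\begin{proof}
The function $e(x')=f(x,Y)+\nabla f(x,Y)^\top(x'-x)-f(x',Y)$ is convex and nonnegative. Let $\varrho\,\Omega_0$ be the sum of its values at the vertices of the cube $x+[-2\varrho,2\varrho]^d$. Then $0\le e\le\varrho\,\Omega_0$ on the cube. So the subgradients of $e$ at points within $\varrho$ of $x$ have norm at most $\Omega_0$. We have $\Omega_0\le C$ because $f$ is Lipschitz, and $\E\Omega_0\le C\varrho$ because $F$ is smooth. Take $\Omega=C(\varrho+\Omega_0)$.
\end{proof}

In particular, $\E|\psi^\eps-\psi|\le C\eps$ uniformly on $B$. Let $z_n=(x_n(\delta),c_n)$, where $c_n$ solves $S_m(z_n)=0$.

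\begin{lemma}\label{lem:conc}
For each $\delta$ there is an event $\mathcal E$, with $\PP(\mathcal E^c)\le Ce^{-\kappa n}$, on which:
\begin{enumerate}
\item[(a)] $|S^\eps-n\bar\psi|\le2\eta n$ on $B$, for all $\eps$;
\item[(b)] $z_n$ lies in $B$ and minimizes $L$ over $B$, and $S(z_n)=0$ for some choice of supergradients.
\end{enumerate}
Outside an event of probability $O(n^{-4})$, we also have:
\begin{enumerate}
\item[(c)] $n|z-z'|\le C\big(|S^\eps(z)-S(z')|+n^{1/8}\big)$ for all $z,z'\in B$, all $\eps$, and all choices of supergradients.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a fixed $\varrho$-net of $B$ with $\varrho$ small. Apply Hoeffding's inequality to $\psi(a,Y)$ and $\Omega(a,2\varrho,Y)$ at each net point $a$.

For (b), a fixed net likewise makes $F_n-F$ uniformly as small as we wish near $x^\star(0)$. Since $\ell=-f+O(\delta)$ and $\psi_m=f+c+O(\delta)$, \eqref{eq:dual} gives
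\[
\mathcal R_n=F_n+O(\delta),\qquad c_n=-F_n(x_n(\delta))+O(\delta).
\]
The function $\mathcal R_n$ is concave and $F$ has a strict maximum. Hence $z_n\in\frac12B$ if $\delta_0$ is small. By \eqref{eq:dual}, $z_n$ minimizes $L$. The sum and chain rules for subgradients give the last claim.

For (c), take an $n^{-1}$-net with $O(n^m)$ points and put $\lambda=n^{1/8}$. Lemma \ref{lem:osc} gives $\E|\psi(a,Y)-\psi(a',Y)|^2\le C|a-a'|$. By Bernstein's inequality, with probability at least $1-Cn^{2m}e^{-\lambda}$, all net points $a,a'$ satisfy
\begin{gather*}
\big|S(a)-S(a')-n(\bar\psi(a)-\bar\psi(a'))\big|\le C\big(\sqrt{n\lambda|a-a'|}+\lambda\big),\\
\sum_i\Omega(a,2/n,Y_i)\le C\lambda .
\end{gather*}
The first bound implies $n|a-a'|\le C(|S(a)-S(a')|+\lambda)$. The second extends this to all points of $B$ and to $S^\eps$.
\end{proof}

Let $\D$ be the mixed discriminant: the symmetric $m$-linear form on $m\times m$ matrices with $\D(M,\dots,M)=\det M$. Put $J_i=\partial_z\psi^\eps(z,Y_i)$. These matrices need not stay bounded as $\eps\downarrow0$, but convexity controls their mixed discriminants.

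\begin{lemma}\label{lem:mixed}
Suppose that the indices $i_1,\dots,i_m$ take $r$ distinct values, and let $\D_{\mathbf i}=\D(J_{i_1},\dots,J_{i_m})$. For every cube $\mathcal Q$ of side $n^{-1/2}$ that meets $B$,
\[
\E\int_{\mathcal Q}\big(|\D_{\mathbf i}|+|\partial_\delta\D_{\mathbf i}|\big)\,dz\le Cn^{-r/2}.
\]
\end{lemma}

\begin{proof}
Let $u_i(z)=\frac12|z|^2-f^\eps(x,Y_i)$ and $K_i=\nabla^2u_i\succeq I$. In the sense of distributions,
\[
\partial_x\psi_x=w\cdot(-\nabla^2f)+\delta w'\,\nabla f\nabla f^\top ,
\]
where $w$ and $w'$ are evaluated at $-\delta(f+c)$ and $-\nabla^2f$ is a positive semidefinite matrix measure. The last row and last column of $\partial_z\psi$ are smooth functions of $(\nabla f,f+c,\delta)$. So each of $J_i$ and $\partial_\delta J_i$ is a bounded matrix plus a symmetric matrix lying between $-CK_i$ and $CK_i$. If $M$ is either of them, then $\|K_i^{-1/2}MK_i^{-1/2}\|\le C$.

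A singular value decomposition now gives $M=\sum_js_ja_jb_j^\top$, with $|s_j|\le C$ and $\sum_ja_ja_j^\top=\sum_jb_jb_j^\top=K_i$. For matrices of rank one,
\[
m!\,\D(a_1b_1^\top,\dots,a_mb_m^\top)=\det(a_1,\dots,a_m)\det(b_1,\dots,b_m).
\]
This identity shows that $\D\ge0$ on positive semidefinite matrices. Together with multilinearity and the Cauchy--Schwarz inequality, it gives
\[
|\D_{\mathbf i}|+|\partial_\delta\D_{\mathbf i}|\le C\,\D(K_{i_1},\dots,K_{i_m}).
\]

Fix $a\in\mathcal Q$, let $\Omega_i=\Omega(a,Cn^{-1/2},Y_i)$, and put $u=\sum_lu_{i_l}/\Omega_{i_l}$. The gradient of $u$ is injective, and by Lemma \ref{lem:osc} it maps $\mathcal Q$ to a set of diameter at most $C$. Hence
\[
\int_{\mathcal Q}\D(K_{i_1},\dots,K_{i_m})\,dz\le\prod_l\Omega_{i_l}\int_{\mathcal Q}\det\nabla^2u\,dz\le C\prod_l\Omega_{i_l}.
\]
The $\Omega_i$ are independent and bounded, with means $O(n^{-1/2})$. Taking expectations finishes the proof.
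\end{proof}

\section{Expansion for a perturbed problem}\label{app:pert}

Let $V\in\R^m$ be independent of the data. We require that its density be radial and comparable to $(1+|v|)^{-2m-10}$, and that its characteristic function vanish for $|t|\ge1$. To construct the density, take a nonzero smooth real radial function supported in $\{|t|\le\frac12\}$. Convolve the square of its Fourier transform with $(1+|v|)^{-2m-10}$, and normalize.

Put $U=sV$ and $e_n=(s/n)^8$, where
\[
s=e^{-\kappa_0n}\ \text{ under Assumption \ref{as:cramer}},\qquad s=1/t_0\ \text{ otherwise}.
\]
The small constants $\kappa_0$ and $t_0$ are fixed in Step 2. We take $\kappa_0$ small enough that $\PP(\mathcal E^c)\le Ce_n$. Define
\[
\Phi(u)=\max_{z\in B}\big\{u^\top\Delta(z-z^\star)-L(z)\big\},\qquad Z=\nabla\Phi(U),\qquad\hat x=x^\star(\delta)+Z_x,
\]
where $Z_x$ consists of the first $d$ coordinates of $Z$. The function $\Phi$ is convex and Lipschitz, so $Z$ is bounded and is defined almost surely.

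\begin{proposition}\label{prop:pert}
There is a smooth function $b$ satisfying \eqref{eq:b0} for which the following hold.
\begin{enumerate}
\item[(a)] The remainder $\hat R_n(\delta)=\E h(\hat x)-h(x^\star(\delta))-\mathcal L_\delta h/(2n)$ satisfies
\[
|\hat R_n(\delta)|\le C\gamma n^{-3/2},\qquad|\hat R_n(\delta)-\hat R_n(0)|\le C(\gamma\delta/n+e_n).
\]
\item[(b)] If $g:\R^m\to\R^m$ is continuous and $|g(y)|\le n^{-1/2}(1+\sqrt n|y|)^2$, then $|\E[V^\top g(Z)]|\le Cs/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: The area formula.}
Define $\Phi^\eps$ and $Z^\eps$ using $L^\eps$ in place of $L$. As $\eps\downarrow0$ with $n$ fixed, $\Phi^\eps\to\Phi$ uniformly. By convexity, $Z^\eps\to Z$ almost surely.

The set $\{z\in\operatorname{int}B:S^\eps(z)=u\}$ is convex. For $\delta>0$, it is the set of critical points of the convex function $L^\eps(z)-u^\top\Delta z$. For $\delta=0$, $x$ ranges over a convex set on which $\sum_if^\eps(x,Y_i)$ is affine, and $c$ is then affine in $x$. By Sard's theorem the set is discrete for almost every $u$, and so has at most one point. Also $\det\partial_zS^\eps\ge0$, by convexity for $\delta>0$ and by continuity for $\delta=0$.

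On $\mathcal E$, and for $|u|\le\eta n$, the map
\[
z\mapsto\bar\psi^{-1}\big(\bar\psi(z)-(S^\eps(z)-u)/n\big)
\]
sends $\frac12B$ into itself. Brouwer's theorem gives $z\in\frac12B$ with $S^\eps(z)=u$. This point attains the maximum in $\Phi^\eps(u)$, so $\nabla\Phi^\eps(u)=\Delta(z-z^\star)$ whenever the gradient exists.

Let $\zeta$ be a smooth cutoff that equals $1$ on $\frac12B$ and is supported in $\operatorname{int}B$. Let $\mathsf v$ be one of $1,V_1,\dots,V_m$, and let $k$ be the signed density defined by $\E[\mathsf v\,\varphi(U)]=\int\varphi k$. For continuous $a$, the area formula gives
\begin{equation}\label{eq:area}
\E[\mathsf v\,a(Z^\eps)]=\int\zeta(z)\,a(\Delta(z-z^\star))\,\E\big[k(S^\eps(z))\det\partial_zS^\eps(z)\big]\,dz+O(e_n\sup|a|).
\end{equation}
The supremum is over $\Delta(B-z^\star)$. The error comes from $\mathcal E^c\cup\{|U|>\eta n\}$, and is bounded using $\E|V|^9<\infty$.

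\smallskip\noindent\emph{Step 2: A local limit bound.}
Put $\nu=n-m$ and $\chi^\eps(z,t)=\E e^{it^\top\psi^\eps(z,Y)}$. Let $\hat k(t)=\E[\mathsf v\,e^{-it^\top U}]$, which vanishes for $|t|\ge1/s$. Define
\[
q^\eps(z,\sigma)=\E\,k\Big(\sigma+\sum_{i=m+1}^n\psi^\eps(z,Y_i)\Big)=\frac1{(2\pi)^m}\int e^{it^\top\sigma}\chi^\eps(z,t)^\nu\,\hat k(t)\,dt .
\]
Let $\omega(z)=1+\sqrt n|z-z^\star|$. We claim that, for bounded $\sigma$ and sufficiently small $\eps$,
\begin{align}
|\nabla_\sigma^j\partial_\delta^lq^\eps|&\le Cn^{(l-m-j)/2}\,\omega^{-m-3}&&(\mathsf v=1,\ j\le2,\ l\le1),\label{eq:ll1}\\
|q^\eps|&\le Cs\,n^{-(m+1)/2}\,\omega^{-m-3}&&(\mathsf v=V_i).\label{eq:ll2}
\end{align}

The vectors $\psi^\eps$ and $\partial_\delta\psi^\eps$ are bounded, and $\V[\psi^\eps]\succeq\kappa I$. We can therefore fix $t_0$ so that, for $|t|\le2t_0$,
\[
\chi^\eps=\exp(it^\top\bar\psi^\eps+\Lambda^\eps),\qquad\operatorname{Re}\Lambda^\eps\le-\kappa|t|^2 .
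\]
Both $\Lambda^\eps$ and $\partial_\delta\Lambda^\eps$ are $O(|t|^2)$ and have bounded $t$-derivatives of every order. Let $\vartheta$ be a smooth cutoff that equals $1$ for $|t|\le t_0$ and is supported in $\{|t|<2t_0\}$.

If $s=1/t_0$, then $\hat k=\vartheta\hat k$. Now suppose that Assumption \ref{as:cramer} holds. Every characteristic function satisfies $1-|\chi(2t)|^2\le4(1-|\chi(t)|^2)$, so the assumption extends to $|t|\ge t_0$. For $\eps\ll s$ it follows that $|\chi^\eps|\le1-\kappa$ on $t_0\le|t|\le1/s$. Thus $(1-\vartheta)\hat k$ contributes at most $Cns^{-m-3}(1-\kappa)^n$ to each quantity in \eqref{eq:ll1}--\eqref{eq:ll2}. For small $\kappa_0$ this is $O(n^{-K}e_n)$ for every $K$. In both cases we may replace $\hat k$ by $\vartheta\hat k$, here and in Step 5.

Substitute $t=\tau/\sqrt\nu$. For $\mathsf v=1$, the integral becomes $\nu^{-m/2}$ times the integral of $e^{i\sqrt\nu\,\tau^\top\bar\psi^\eps}$ against an amplitude. This amplitude and its first $m+3$ derivatives in $\tau$ are $O(e^{-\kappa|\tau|^2})$. Each $\sigma$-derivative multiplies these bounds by $Cn^{-1/2}$, and a $\delta$-derivative multiplies them by $Cn^{1/2}$. For $\mathsf v=V_i$ we have $\hat k(0)=0$, and the bounds gain a factor $Csn^{-1/2}$. Integrate by parts $m+3$ times and use $|\bar\psi^\eps(z)|\ge\kappa|z-z^\star|-C\eps$. This proves the claim.

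\smallskip\noindent\emph{Step 3: Expanding the determinant.}
Expand $\det\sum_iJ_i$ multilinearly, and group the index tuples according to which entries coincide. Conditioning on $Y_1,\dots,Y_m$ gives
\begin{equation}\label{eq:part}
\E\big[k(S^\eps)\det\partial_zS^\eps\big]=\sum_{\mathcal P}(n)_r\,\E\big[q^\eps(z,\sigma)\D_{\mathcal P}\big],
\qquad\sigma=\sum_{i=1}^m\psi^\eps(z,Y_i).
\end{equation}
Here $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$, $r$ is the number of blocks, and $(n)_r=n!/(n-r)!$. The mixed discriminant $\D_{\mathcal P}$ has $J_i$ in the positions belonging to the $i$th block. Summing Lemma \ref{lem:mixed} over a grid of cubes gives
\begin{equation}\label{eq:sum}
\E\int_B\omega^{-m-1}\big(|\D_{\mathcal P}|+|\partial_\delta\D_{\mathcal P}|\big)\,dz\le Cn^{-r/2}.
\end{equation}

To prove (b), take $\mathsf v=V_i$ and $a=g_i$ in \eqref{eq:area}. By \eqref{eq:ll2} and \eqref{eq:sum}, a partition contributes at most
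\[
Cn^r\cdot n^{-1/2}\cdot sn^{-(m+1)/2}\cdot n^{-r/2}\le Cs/n .
\]
The error in \eqref{eq:area} is $O(\sqrt n\,e_n)$, so (b) follows on letting $\eps\downarrow0$.

From now on $\mathsf v=1$, and the function integrated against \eqref{eq:part} is
\[
h_0(z)=\zeta(z)\big(h(x)-h(x^\star(\delta))\big).
\]
It satisfies $|h_0|\le C\gamma n^{-1/2}\omega^2$ and $|\partial_\delta h_0|\le C\gamma$.

For a partition with $r$ blocks, put $j=\max\{2-(m-r),0\}$. Subtract from $q^\eps(z,\sigma)$ its Taylor polynomial of degree $j-1$ at $\sigma=0$, subtracting nothing if $j=0$. Both $\sigma$ and $\partial_\delta\sigma$ are bounded. By \eqref{eq:ll1}, what remains is $O(n^{-(m+j)/2}\omega^{-m-3})$, and its total derivative in $\delta$ obeys the same bound multiplied by $\sqrt n$.

Let $R^\eps(\delta)$ be the total contribution of these Taylor remainders to \eqref{eq:area}. Since $m-r+j\ge2$, we have $n^r\,n^{-(m+j)/2}\,n^{-r/2}\le1/n$. So \eqref{eq:sum} gives
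\begin{equation}\label{eq:rem}
|R^\eps(\delta)|\le C\gamma n^{-3/2},\qquad|\partial_\delta R^\eps(\delta)|\le C\gamma/n .
\end{equation}

The Taylor polynomials contribute
\begin{equation}\label{eq:mainterm}
\int h_0\Big\{(n)_m\det A^\eps\Big[q^\eps+\sum_l\tr\big((A^\eps)^{-1}\Gamma_l^\eps\big)\,\partial_{\sigma_l}q^\eps\Big]+\binom m2(n)_{m-1}N^\eps q^\eps\Big\}\,dz .
\end{equation}
Here $q^\eps$ and its derivatives are evaluated at $\sigma=0$, and
\[
\Gamma^\eps_l=(\Gamma^\eps_{l;ij})_{i,j},\qquad\Gamma^\eps_{l;ij}=\E[\psi^\eps_l\,\partial_j\psi^\eps_i],\qquad N^\eps=\E\,\D(J_1,J_1,A^\eps,\dots,A^\eps).
\]

\smallskip\noindent\emph{Step 4: The coefficients have smooth limits.}
The moments $M^\eps_{il}=\E[\psi^\eps_i\psi^\eps_l]$ converge uniformly to the smooth functions $M_{il}=\E[\psi_i\psi_l]$. They satisfy
\begin{equation}\label{eq:prod}
\Gamma^\eps_{l;ij}+\Gamma^\eps_{i;lj}=\partial_jM^\eps_{il}.
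\end{equation}
We claim that, for each $\delta$, $\Gamma^\eps_{l;ij}$ converges as a distribution in $z$ to a function $\Gamma_{l;ij}$ that is smooth in $(z,\delta)$. There are three cases.
\begin{itemize}
\item If $i=m$ or $j=m$, then $\partial_j\psi_i$ is a smooth function of $(\nabla f,f+c,\delta)$. The claim follows from Lemma \ref{lem:osc} and Assumption \ref{as:f}.
\item If $l=m$, it follows from the first case and \eqref{eq:prod}.
\item If $i,j,l\le d$, the symmetry of $\partial_x\psi^\eps_x$ and \eqref{eq:prod} give Christoffel's formula
\begin{equation}\label{eq:chris}
2\Gamma^\eps_{l;ij}=\partial_jM^\eps_{il}+\partial_iM^\eps_{jl}-\partial_lM^\eps_{ij}.
\end{equation}
\end{itemize}

Next, $N^\eps$ is a linear combination of the expected $2\times2$ minors of $J_1$, with coefficients that are polynomials in $A^\eps$. These expected minors are
\[
\E\big[\partial_a\psi^\eps_i\,\partial_b\psi^\eps_j-\partial_b\psi^\eps_i\,\partial_a\psi^\eps_j\big]=\partial_a\Gamma^\eps_{i;jb}-\partial_b\Gamma^\eps_{i;ja}.
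\]
Since $A^\eps\to A$ with all derivatives, $N^\eps$ also converges as a distribution to a function $N$ that is smooth in $(z,\delta)$.

For fixed $n$, Lemma \ref{lem:mixed} bounds $N^\eps$ in $L^1(B)$. The functions $\Gamma^\eps_l$ are bounded because $\E\|J_1\|\le C\,\E\tr K_1\le C$. Finally, $q^\eps$ and $\nabla_\sigma q^\eps$ converge uniformly to their unmollified versions, which are smooth. Hence \eqref{eq:mainterm} converges to the same expression with every $\eps$ removed. Call this limit $P_n(\delta)$.

\smallskip\noindent\emph{Step 5: Evaluating the limit.}
Let $a(z,\delta)$ be smooth and supported in $\operatorname{supp}\zeta$. Use $p=\bar\psi(z)$ as a coordinate, and regard $\tilde a=a/\det A$, $\Sigma$ and $\Lambda$ as functions of $(p,\delta)$. Substituting $t=\tau/\nu$ gives, up to the negligible term from Step 2,
\[
\nu^m\int aq\,dz=\frac1{(2\pi)^m}\iint\tilde a(p)\,e^{i\tau^\top p}E_\nu(p,\tau)\,dp\,d\tau,
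\qquad E_\nu=e^{\nu\Lambda(p,\tau/\nu)}(\vartheta\hat k)(\tau/\nu).
\]
For all $\tau$,
\begin{equation}\label{eq:Enu}
E_\nu=1-\frac{\tau^\top\Sigma\tau}{2\nu}+O\Big(\frac{(1+|\tau|)^4}{\nu^2}\Big),
\end{equation}
and every $(p,\delta)$-derivative of the error obeys a bound of the same form. For $|\tau|\le\sqrt\nu$, this follows from
\[
\Lambda=-\tfrac12t^\top\Sigma t+O(|t|^3),\qquad\vartheta\hat k=1+O(|t|^2),
\]
since $\Lambda$ is smooth in $(p,t,\delta)$ by Assumption \ref{as:f}. For $|\tau|>\sqrt\nu$, each term satisfies the bound separately. Indeed, the $(p,\delta)$-derivatives of $E_\nu$ are at most a polynomial in $|\tau|^2/\nu$ times $e^{-\kappa|\tau|^2/\nu}$.

After $m+6$ integrations by parts in $p$, the contribution of the error in \eqref{eq:Enu} is integrable in $\tau$. Fourier inversion then gives
\begin{align*}
\nu^m\int aq\,dz&=\tilde a(0)+\frac1{2\nu}\sum_{i,l}\partial_{p_i}\partial_{p_l}(\tilde a\Sigma_{il})(0)+O(n^{-2}),\\
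\nu^m\int a\,\partial_{\sigma_l}q\,dz&=-\frac1\nu\,\partial_{p_l}\tilde a(0)+O(n^{-2}).
\end{align*}
The second line comes from the extra factor $i\tau_l/\nu$. In this step, every $O(n^{-2})$ term also has a $\delta$-derivative that is $O(n^{-2})$.

For every $\delta$, $h_0$ vanishes at $p=0$. The term of $P_n$ that contains $N$ is therefore $O(n^{-2})$. Since $(n)_m/\nu^m=1+O(1/n)$,
\[
P_n(\delta)=\frac1n\Big\{\frac12\sum_{i,l}\partial_{p_i}\partial_{p_l}(h_0\Sigma_{il})-\sum_l\partial_{p_l}\big(h_0\tr(A^{-1}\Gamma_l)\big)\Big\}_{p=0}+O(n^{-2}).
\]
At $p=0$, the matrices $\Sigma$ and $(M_{il})$ have the same first derivatives. So \eqref{eq:prod} gives
\[
\sum_i\partial_{p_i}\Sigma_{il}=\tr(A^{-1}\Gamma_l)+\mathsf b_l,\qquad\mathsf b_l=\sum_{i,j}(A^{-1})_{ji}\Gamma_{i;lj}.
\]
The expression in braces thus equals $\frac12\sum_{i,l}\Sigma_{il}\partial_{p_i}\partial_{p_l}h_0+\sum_l\mathsf b_l\partial_{p_l}h_0$. Let $X(p)$ be the $x$-part of $\bar\psi^{-1}(p)$, and define
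\[
b(\delta)=\Big\{\sum_l\mathsf b_l\,\partial_{p_l}X+\frac12\sum_{i,l}\Sigma_{il}\,\partial_{p_i}\partial_{p_l}X\Big\}_{p=0}.
\]
The chain rule gives $P_n(\delta)=\mathcal L_\delta h/(2n)+O(n^{-2})$. Integrate the second bound in \eqref{eq:rem} over $[0,\delta]$, noting that $\gamma$ increases with $\delta$. Part (a) now follows on letting $\eps\downarrow0$ in \eqref{eq:area}.

It remains to compute $b(0)$. At $\delta=0$ and $z=z^\star(0)$, we have $A=\diag(-H,1)$ and $\partial_c\psi_x=0$. For $l\le d$, \eqref{eq:chris} then gives
\[
\mathsf b_l=-\tfrac12\,\partial_l\tr\big(H^{-1}\V[\nabla f(x,Y)]\big).
\]
Differentiating $\nabla F(X(p))=-(p_1,\dots,p_d)$ once and twice, we find
\[
b(0)=\tfrac12H^{-1}\nabla_x\Big\{\tr\big(H^{-1}\V[\nabla f(x,Y)]\big)-\tr\big(\xi(0)\nabla^2F(x)\big)\Big\}_{x=x^\star(0)}.
\]
This is \eqref{eq:b0}.
\end{proof}

\section{Proof of Theorem \ref{thm:stat}}\label{app:remove}

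On $\mathcal E$ let $Z_0=\Delta(z_n-z^\star)$. By Lemma \ref{lem:conc}(b), $Z_0\in\partial\Phi(0)$, and its first $d$ coordinates are $x_n(\delta)-x^\star(\delta)$. Off $\mathcal E$, let $Z_0$ be the element of $\partial\Phi(0)$ of least norm. Write $\E_V$ for expectation over $V$ with the data fixed.

\begin{lemma}\label{lem:smooth}
We have $\E_V|Z-Z_0|\le C\,\E_V[V^\top Z]$. Moreover, $\E_V[(e^\top V)(e^\top Z)]\ge0$ for every $e\in\R^m$.
\end{lemma}

\begin{proof}
The function $\Phi_0(v)=s^{-1}(\Phi(sv)-\Phi(0))-v^\top Z_0$ is convex and nonnegative. It satisfies $\Phi_0(0)=0$ and $\nabla\Phi_0(V)=Z-Z_0$. By convexity and Jensen's inequality,
\[
|\nabla\Phi_0(v)|\le\max_{|v'-v|\le1}\Phi_0(v')\le C\int_{|v'-v|\le2}\Phi_0(v')\,dv' .
\]
The density of $V$ changes by a bounded factor over distances at most $2$. Since $\E V=0$,
\[
\E_V|\nabla\Phi_0(V)|\le C\,\E_V\Phi_0(V)\le C\,\E_V[V^\top\nabla\Phi_0(V)]=C\,\E_V[V^\top Z].
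\]
For the second claim, $e^\top\nabla\Phi$ is nondecreasing in the direction $e$, and the law of $V$ is invariant under reflection in $e^\perp$.
\end{proof}

\subsection*{Proof of part (a)}
Apply Lemma \ref{lem:smooth}, and Proposition \ref{prop:pert}(b) with $g(y)=y$. This gives $\E|Z-Z_0|\le Cs/n$. Since $s=e^{-\kappa_0n}$,
\[
|\E h(x_n(\delta))-\E h(\hat x)|\le C\,\E|Z-Z_0|+C\,\PP(\mathcal E^c)\le Ce^{-\kappa n}.
\]
The result follows from Proposition \ref{prop:pert}(a). \qed

\subsection*{Proof of part (b)}
By part (a), we may assume that $s=1/t_0$. Put $W=(1+n|Z_0|^2)^{1/2}$. Taylor's theorem gives
\begin{equation}\label{eq:last}
|\E h(x_n(\delta))-\E h(\hat x)|\le C\gamma\,\E\big[W|Z-Z_0|\big]+C\,\E|Z-Z_0|^2+Ce^{-\kappa n}.
\end{equation}

Suppose that all three conclusions of Lemma \ref{lem:conc} hold and that $|U|\le\eta n$. Apply part (c) of that lemma to $z_n$ and the solution of $S^\eps(z)=U$ from Step 1. This gives $|Z^\eps-Z_0|\le C(|U|+n^{1/8})/n$. We let $\eps\downarrow0$, and use the boundedness of $Z$ and $Z_0$ on the exceptional events, to obtain
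\begin{equation}\label{eq:L2}
\E\big[(1+|V|)\,|Z-Z_0|^2\big]\le Cn^{-7/4}.
\end{equation}

Now let $g(y)=(1+n|y|^2)^{1/2}y$. Its second derivatives are $O(\sqrt n)$, and its Jacobian at $Z_0$ is $WI+nZ_0Z_0^\top/W$. Expand $g$ about $Z_0$, and use $\E V=0$ and the second claim of Lemma \ref{lem:smooth}. This gives
\[
\E_V[V^\top g(Z)]\ge W\,\E_V[V^\top Z]-C\sqrt n\,\E_V\big[|V|\,|Z-Z_0|^2\big].
\]
The first claim of Lemma \ref{lem:smooth}, Proposition \ref{prop:pert}(b) and \eqref{eq:L2} now yield
\[
\E\big[W|Z-Z_0|\big]\le C\big(n^{-1}+n^{-5/4}\big).
\]
Since $\gamma\ge n^{-1/2}$, the right side of \eqref{eq:last} is $O(\gamma/n)$. Proposition \ref{prop:pert}(a) completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AP} E. Anderson and A. Philpott. Improving sample average approximation using distributional robustness. \emph{INFORMS J. Optim.} 4, 2022.

\bibitem{Ball} J. M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. \emph{Arch. Rational Mech. Anal.} 63, 1977.

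\bibitem{BBG} V. Bentkus, M. Bloznelis and F. G\"otze. A Berry--Ess\'een bound for M-estimators. \emph{Scand. J. Statist.} 24, 1997.

\bibitem{BG} R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 1978.

\bibitem{Ess} C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1945.

\bibitem{FGW} G. Franguridi, B. Gafarov and K. W\"uthrich. Conditional quantile estimators: A small sample theory. arXiv:2011.03073.

\bibitem{GKL} J. Gotoh, M. J. Kim and A. E. B. Lim. Calibration of distributionally robust empirical optimization models. \emph{Oper. Res.} 69:1630--1650, 2021. Statements and numbering refer to arXiv:1711.06565, version dated February 14, 2020.

\bibitem{GKL2} J. Gotoh, M. J. Kim and A. E. B. Lim. A data-driven approach to beating SAA out of sample. \emph{Oper. Res.}, 2023, doi:10.1287/opre.2021.0393. arXiv:2105.12342.

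\bibitem{HP} N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. 1993. arXiv:1107.3806.

\bibitem{JW} J. L. Jensen and A. T. A. Wood. Large deviation and other results for minimum contrast estimators. \emph{Ann. Inst. Statist. Math.} 50, 1998.

\bibitem{Lam} H. Lam. On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419.

\bibitem{LW} H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312, 2026.

\bibitem{Por} S. Portnoy. Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 2012.

\bibitem{RSU} P. Rilstone, V. K. Srivastava and A. Ullah. The second-order bias and mean squared error of nonlinear estimators. \emph{J. Econometrics} 75, 1996.

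\bibitem{Sko} I. M. Skovgaard. On the density of minimum contrast estimators. \emph{Ann. Statist.} 18, 1990.

\end{thebibliography}

\end{document}
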